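# The minimax rotational invariant estimator of a large covariance matrix in relative operator norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately an arbitrary $N\times N$ covariance matrix $\mathbf C$ can be estimated in all directions at once from $T$ independent centered Gaussian samples, when $N/T\to q\in(0,1)$. The smallest condition number of $\mathbf C^{-1}\boldsymbol\Xi$ that an estimator $\boldsymbol\Xi$ can guarantee for every $\mathbf C$ converges to a constant $\kappa_*(q)$, given by a first order differential equation. It is attained by an explicit rotational invariant estimator with no adjustable parameter. The converse holds for all estimators, and already for signals whose condition number does not grow with $N$. The sample covariance matrix is suboptimal for every $q$. As $q\to1$ its loss grows like $16(1-q)^{-2}$, whereas $\kappa_*(q)\sim4(1+\sqrt2)^{2\sqrt2}(1-q)^{-1}$. The same constant is optimal for elliptical samples, and the upper bound extends to linear mixtures of bounded i.i.d. variables.

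## I. Introduction

An estimated covariance matrix is usually applied to directions chosen after the data have been seen. Portfolio optimizers, whitening filters and preconditioners all work in this way. One therefore wants the predicted variance to be reliable in every direction simultaneously. This is measured by the *distortion*
$$\kappa(\boldsymbol\Xi,\mathbf C)=\frac{\lambda_{\max}(\mathbf C^{-1}\boldsymbol\Xi)}{\lambda_{\min}(\mathbf C^{-1}\boldsymbol\Xi)}.\tag{I.1}$$
After the best rescaling of $\boldsymbol\Xi$, the relative operator norm error $\|\mathbf C^{-1/2}\boldsymbol\Xi\mathbf C^{-1/2}-\mathbf I\|$ equals $(\kappa-1)/(\kappa+1)$. Whatever $\mathbf C$ is, the distortion of the sample covariance matrix $\mathbf M$ tends to the Marčenko–Pastur value [4]
$$\kappa_{\rm MP}(q)=\Big(\frac{1+\sqrt q}{1-\sqrt q}\Big)^2 .$$

Bun, Allez, Bouchaud and Potters [1], extending Ledoit and Péché [2], derived the best way of cleaning the eigenvalues of a noisy matrix in Frobenius norm when nothing is known about the eigenvectors. Their rotational invariant estimator (RIE) can be found one eigenvalue at a time. The same is true for several other trace losses [3]. The distortion couples all the eigenvalues, and mean squared overlaps are not enough to compute it.

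Exact results in operator norm are available for spiked models, where $\mathbf C-\mathbf I$ has bounded rank. They are due to Donoho, Gavish and Johnstone [6] and, for the loss (I.1), to Donoho and Ghorbani [7]. For unrestricted $\mathbf C$, James and Stein [8] found a minimax estimator for the entropy loss by reweighting a Cholesky factor. Takemura [9] made it rotational invariant by averaging. In operator norm, minimax theory has provided rates (see e.g. [5]). To our knowledge the exact value for unrestricted $\mathbf C$ was not known.

We find this value for Gaussian samples with $N/T\to q\in(0,1)$. Let $r(\phi)$ solve
$$\sinh\phi\;\frac{dr}{d\phi}=-2(1-r)\big(\cosh\phi-\sqrt{1+r}\big),\qquad r(\phi_0)=q,\quad \sinh\phi_0=\sqrt q .\tag{I.2}$$
Let $\phi_*>\phi_0$ be its first zero. The minimax distortion is
$$\kappa_*(q)=e^{2\phi_*}.\tag{I.3}$$
This also fixes the sample size needed for a given distortion $\kappa$. For large $\kappa$, the required excess $T/N-1$ is about $48.4/\kappa$, compared with $4/\sqrt\kappa$ for the sample covariance matrix.

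In Section II we turn the construction of James, Stein and Takemura into a shrinkage formula that is valid uniformly over all spectra. In Section III we find the best weights by solving a control problem for two barriers. The description of spectral edges used there is of Lehner's type [10] (see also [11], [12]), and the barriers recall those of Batson, Spielman and Srivastava [13]. Section IV contains the main theorem, its converse and two extensions. Published results that we use are stated in Appendix A, and the longer derivations are in Appendix B.

**Conventions.** All matrices are real, $\dagger$ denotes transposition, $\mathrm{tr}=N^{-1}\mathrm{Tr}$, and $\preceq$ is the order of quadratic forms. Throughout, $N/T\to q\in(0,1)$ and $\nu=1/q-1$. We write "whp" for "with probability tending to one". An estimate that is not positive definite has infinite distortion.

## II. Rotational Invariant Estimators, Cholesky Weights and Overlaps

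### A. The oracle problem in operator norm

We use the multiplicative model of [1],
$$\mathbf M=\sqrt{\mathbf C}\,\mathbf B\sqrt{\mathbf C},\qquad \mathbf B=T^{-1}\mathbf X\mathbf X^\dagger,$$
with $\mathbf C\succ0$. Unless stated otherwise, $\mathbf X$ is an $N\times T$ standard Gaussian matrix. Write $\mathbf M=\mathbf U\boldsymbol\Lambda\mathbf U^\dagger$, with eigenvalues $\lambda_i$ and eigenvectors $\mathbf u_i$. An RIE keeps the $\mathbf u_i$ and replaces the $\lambda_i$ by cleaned values $\xi_i$.

Let $\mathbf F$ be any invertible matrix. Then $\kappa(\boldsymbol\Xi,\mathbf C)\le\kappa$ if and only if some positive multiple $\widehat{\mathbf W}$ of $\mathbf F^\dagger\boldsymbol\Xi^{-1}\mathbf F$ satisfies
$$\widehat{\mathbf W}\preceq\mathbf F^\dagger\mathbf C^{-1}\mathbf F\preceq\kappa\widehat{\mathbf W}.\tag{II.1}$$
With $\mathbf F=\mathbf U\boldsymbol\Lambda^{1/2}$, an RIE gives a diagonal $\widehat{\mathbf W}$. An *oracle*, who chooses the $\xi_i$ knowing $\mathbf C$, thus solves a problem of optimal diagonal scaling.

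### B. Relation between Cholesky weights and eigenvalue shrinkage

Fix an increasing $C^1$ function $d:[0,1]\to(0,\infty)$. Put $d_k=d(k/N)$ and $\mathbf D=\mathrm{diag}(d_k)$. For an orthogonal matrix $\mathbf O$, let $E_k$ be the span of its first $k$ columns, and define
$$\boldsymbol\Xi_{\mathbf O}(\mathbf M)=d_1\mathbf M+\sum_{k=1}^{N-1}(d_{k+1}-d_k)\mathbf R_k,\qquad \mathbf x^\dagger\mathbf R_k\mathbf x=\min_{\mathbf z\in E_k}(\mathbf x-\mathbf z)^\dagger\mathbf M(\mathbf x-\mathbf z).\tag{II.2}$$
This map is homogeneous and monotone in $\mathbf M$. If $\mathbf O^\dagger\mathbf M\mathbf O=\mathbf L\mathbf L^\dagger$ with $\mathbf L$ lower triangular, then $\boldsymbol\Xi_{\mathbf O}(\mathbf M)=\mathbf O\mathbf L\mathbf D\mathbf L^\dagger\mathbf O^\dagger$, which is the form used in [8]. Moreover,
$$\boldsymbol\Xi_{\mathbf O}\big(\sqrt{\mathbf C}\mathbf B\sqrt{\mathbf C}\big)=\sqrt{\mathbf C}\;\boldsymbol\Xi_{\mathbf O'}(\mathbf B)\sqrt{\mathbf C},\tag{II.3}$$
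where $\mathbf O'$ is the Gram–Schmidt orthonormalization of $\sqrt{\mathbf C}\mathbf O$.

Following [9], let $\overline{\boldsymbol\Xi}(\mathbf M)$ be the average of (II.2) over a Haar matrix $\mathbf O$. We have $\mathbf R_k=\sqrt{\mathbf M}(\mathbf I-\mathbf P_k)\sqrt{\mathbf M}$, where $\mathbf P_k$ projects onto $\sqrt{\mathbf M}E_k$. By symmetry under sign changes, $\mathbb E_{\mathbf O}\mathbf P_k$ is diagonal in the basis $(\mathbf u_i)$. It remains to compute the overlaps $p_{ik}=\mathbb E_{\mathbf O}\,\mathbf u_i^\dagger\mathbf P_k\mathbf u_i$.

For $0<s<1$, define $\gamma(s)>0$ by
$$\frac1N\sum_{j=1}^N\frac{\lambda_j}{\lambda_j+\gamma(s)}=s.\tag{II.4}$$
In terms of the $\mathcal S$-transform of [1], this reads $\gamma(s)=(1-s)/(s\,\mathcal S_{\mathbf M}(-s))$.

**Lemma 1.** *Uniformly in $\mathbf M\succ0$ and in $i$,*
$$\int_0^1\Big|p_{i,\lfloor Ns\rfloor}-\frac{\lambda_i}{\lambda_i+\gamma(s)}\Big|\,ds=O(N^{-1/4}).$$

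This approximation is known in the sketching literature under a stable rank assumption [14]. We need it without any assumption on the spectrum, and prove it in Appendix B-1. It leads to the RIE
$$\widehat{\boldsymbol\Xi}(\mathbf M)=\sum_i\widehat\xi_i\,\mathbf u_i\mathbf u_i^\dagger,\qquad \widehat\xi_i=\lambda_i\Big[d(0)+\int_0^1\frac{\gamma(s)}{\lambda_i+\gamma(s)}\,d'(s)\,ds\Big].\tag{II.5}$$
Indeed, the eigenvalues of $\overline{\boldsymbol\Xi}$ are $\lambda_i\big[d(0)+\int_0^1(1-p_{i,\lfloor Ns\rfloor})d'(s)\,ds\big]$. Hence, for all $\mathbf M\succ0$,
$$\big(1-O(N^{-1/4})\big)\overline{\boldsymbol\Xi}(\mathbf M)\preceq\widehat{\boldsymbol\Xi}(\mathbf M)\preceq\big(1+O(N^{-1/4})\big)\overline{\boldsymbol\Xi}(\mathbf M).\tag{II.6}$$

The next statement removes the signal from the problem. It does not require Gaussian noise.

**Proposition 2.** *Let $\mathbf B$ be random, with $0\prec\mathbf B\preceq4\mathbf I$ whp, and let $\phi>0$. Suppose that, for every deterministic sequence $\mathbf O$ and every $\eta>0$, the spectrum of $\boldsymbol\Xi_{\mathbf O}(\mathbf B)$ lies in $[e^{-\phi}-\eta,e^{\phi}+\eta]$ whp. Then so does the spectrum of $\mathbf C^{-1}\widehat{\boldsymbol\Xi}(\mathbf M)$, uniformly in $\mathbf C$.*

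*Proof.* The function $\Psi(\mathbf A)=\max\{0,\lambda_{\max}(\mathbf A)-e^\phi,e^{-\phi}-\lambda_{\min}(\mathbf A)\}$ is convex. On the event $\mathcal E=\{0\prec\mathbf B\preceq4\mathbf I\}$, the quantity $\Psi(\boldsymbol\Xi_{\mathbf O}(\mathbf B))$ is bounded. Jensen's inequality and (II.3) give
$$\mathbb E\big[\Psi(\mathbf C^{-1/2}\overline{\boldsymbol\Xi}\mathbf C^{-1/2});\mathcal E\big]\le\sup_{\mathbf O}\mathbb E\big[\Psi(\boldsymbol\Xi_{\mathbf O}(\mathbf B));\mathcal E\big]\to0 .$$
We conclude with (II.6). ∎

## III. Spectral Edges: Some Exact Results

### A. A trapezoidal matrix

Write the Gaussian noise as $\mathbf B=\mathbf L\mathbf L^\dagger$, with $\mathbf L$ its Cholesky factor, and set $\mathbf K=\mathbf L^\dagger\mathbf L$. The spectrum of $\boldsymbol\Xi_{\mathbf O}(\mathbf B)$ has the law of the spectrum of $\mathbf D\mathbf K$. By Bartlett's decomposition, the entries of $\sqrt T\mathbf L$ are independent. They are standard Gaussian below the diagonal and $\chi_{T+1-i}$ on it.

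Let $\mathbf Y$ have $N$ rows, the $i$-th consisting of $T+N+1-2i$ independent standard Gaussians followed by zeros. Orthogonalize these rows from the bottom up. Row $i$ has standard Gaussian coordinates along the $N-i$ directions already built, and an independent remainder of length $\chi_{T+1-i}$. The resulting triangular factor has the law of $\sqrt T\mathbf L^\dagger$. We may therefore take
$$\mathbf K=T^{-1}\mathbf Y\mathbf Y^\dagger.\tag{III.1}$$
The row at height $t=1-i/N$ has length close to $(\nu+2t)N$.

### B. The two barriers

For a positive function $\alpha$ on $[0,1]$ with nonzero derivative, put
$$\mathcal W[\alpha](t)=\frac1{\dot\alpha(t)}+\frac\nu{\alpha(0)}+2\int_0^t\frac{dt'}{\alpha(t')}.\tag{III.2}$$
As Appendix B-3 makes precise, the diagonal matrix with profile $q\,\alpha(1)\mathcal W[\alpha]$ bounds $\mathbf K$ from above if $\alpha$ increases, and from below if $\alpha$ decreases.

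Call a pair $(a,b)$ of positive, continuous, piecewise $C^1$ functions *admissible* if $\dot a<0<\dot b$, $a(0)<b(0)$ and $\mathcal W[b]\le\mathcal W[a]$. With $f=1/a-1/b$, the last condition is
$$\frac1{|\dot a|}+\frac1{\dot b}\le H(t):=\nu f(0)+2\int_0^tf .\tag{III.3}$$
We want to minimize $b(1)/a(1)$.

The solution is parametrized by $\phi\in[\phi_0,\phi_*]$. With $r$ from (I.2), set
$$\rho=\sqrt{1+r},\qquad a=\frac{e^{-\phi}}{\sqrt{1-r}},\qquad b=\frac{e^{\phi}}{\sqrt{1-r}},\qquad f=2\sqrt{1-r}\,\sinh\phi .\tag{III.4}$$
Define $H$, $t$ and $w$ by
$$\frac{dH}{d\phi}=\frac{2(e^\phi-\rho)(\rho-e^{-\phi})}{\rho\sinh\phi}H,\qquad\frac{dt}{d\phi}=\frac1{2f}\frac{dH}{d\phi},\qquad\frac{dw}{d\phi}=\frac{(\rho+\rho^{-1})\cosh\phi-2}{\rho^2\sinh^2\phi}H.\tag{III.5}$$
The initial values at $\phi_0$ are $H=\nu f$, $t=0$ and $w=\nu\sqrt{(1-q)/(1+q)}$.

**Proposition 3.**

*(a) The zero $\phi_*$ exists, and is continuous and strictly increasing in $q$.*

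*(b) Every admissible pair satisfies $b(1)/a(1)\ge\kappa_*(q)$.*

*(c) The map $\phi\mapsto t$ is a diffeomorphism from $[\phi_0,\phi_*]$ onto $[0,1]$. As functions of $t$, the pair (III.4) is admissible, with $a(1)=e^{-\phi_*}$, $b(1)=e^{\phi_*}$ and $\mathcal W[a]=\mathcal W[b]=w$. The function $w$ is positive and increasing.*

From now on we use the weights
$$d(s)=\frac1{q\,w(1-s)},\tag{III.6}$$
which depend on $q$ alone.

### C. Optimal edges and a dual certificate

**Proposition 4.** *With the weights (III.6), for every $\eta>0$ the spectrum of $\mathbf D\mathbf K$ lies in $[e^{-\phi_*}-\eta,e^{\phi_*}+\eta]$ whp.*

For the converse we need two positive matrices that have almost the same diagonal blocks but give very different values to $\mathbf K$.

**Proposition 5.** *Let $1\le\kappa<\kappa_*(q)$. There is $\Delta>0$ with the following property. For each $\epsilon>0$ there exist*

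- *constants $A$ and $J$, independent of $N$,*
- *coordinate projectors $\mathbf E_1,\dots,\mathbf E_J$ onto consecutive intervals that partition $\{1,\dots,N\}$,*
- *random matrices $\mathbf Z_\pm$, defined jointly with $\mathbf L$,*

*such that whp*
$$0\preceq\mathbf Z_\pm\preceq A\mathbf I,\qquad\mathrm{tr}\,\mathbf Z_+\mathbf K-\kappa\,\mathrm{tr}\,\mathbf Z_-\mathbf K\ge\Delta,\qquad\mathrm{tr}\Big|\sum_j\mathbf E_j(\mathbf Z_+-\mathbf Z_-)\mathbf E_j\Big|\le\epsilon .$$

Propositions 3 to 5 are proved in Appendices B-2 to B-4.

## IV. Optimal Rotational Invariant Estimator

### A. Empirical covariance matrix

**Theorem 6.** *Consider $T$ independent samples from $\mathcal N(0,\mathbf C)$, with $N/T\to q\in(0,1)$.*

*(i) The RIE (II.5) with the weights (III.6) satisfies, for every $\eta>0$,*
$$\inf_{\mathbf C\succ0}\mathbb P\Big[(e^{-\phi_*}-\eta)\mathbf C\preceq\widehat{\boldsymbol\Xi}(\mathbf M)\preceq(e^{\phi_*}+\eta)\mathbf C\Big]\to1 .$$

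*(ii) Let $1\le\kappa<\kappa_*(q)$. There are deterministic matrices $\boldsymbol\Theta\succ0$, whose condition number depends only on $q$ and $\kappa$, with the following property. If $\mathbf C=\mathbf O\boldsymbol\Theta\mathbf O^\dagger$ with $\mathbf O$ Haar distributed, then*
$$\sup_{\boldsymbol\Xi}\mathbb P\big[\kappa(\boldsymbol\Xi,\mathbf C)\le\kappa\big]\to0 .$$
*The supremum is over all estimators based on the samples. They may be randomized and may use $\boldsymbol\Theta$.*

*(iii) For the same $\mathbf C$ the oracle also fails: whp no matrix $\sum_i\xi_i\mathbf u_i\mathbf u_i^\dagger$ has distortion at most $\kappa$.*

In the worst case, then, the observable formula (II.5) does as well as the oracle. This is an operator norm counterpart of the "miracle" described in [1].

*Proof.* Part (i) follows from Propositions 2 and 4.

For (ii) and (iii), apply Proposition 5 with $\epsilon=\Delta/(16\kappa)$ and put $\mathbf Z=\mathbf Z_+-\mathbf Z_-$. Let $\boldsymbol\Theta=\sum_j\theta^{-j}\mathbf E_j$, where $\theta$ is a large constant. Since $\mathbf M$ is sufficient, we may assume that $\boldsymbol\Xi$ is a function of $\mathbf M$ and of independent randomness.

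*Step 1: signs that the data do not reveal.* Take a singular value decomposition $\boldsymbol\Theta^{1/2}\mathbf L=\mathbf U_0\boldsymbol\Lambda^{1/2}\mathbf V^\dagger$, in decreasing order. Let $\mathbf U$ be a Haar matrix and $\mathbf S$ a diagonal matrix of uniform signs, independent of each other and of everything else.

Then $\mathbf O=\mathbf U\mathbf S\mathbf U_0^\dagger$ is Haar and independent of $\mathbf L$. We can therefore realize the model as
$$\mathbf F=\mathbf O\boldsymbol\Theta^{1/2}\mathbf L=\mathbf U\mathbf S\boldsymbol\Lambda^{1/2}\mathbf V^\dagger,\qquad\mathbf M=\mathbf F\mathbf F^\dagger=\mathbf U\boldsymbol\Lambda\mathbf U^\dagger .$$
The observation does not depend on $\mathbf S$. Furthermore,
$$\mathbf F^\dagger\mathbf C^{-1}\mathbf F=\mathbf K,\qquad\mathbf F^\dagger\boldsymbol\Xi^{-1}\mathbf F\propto\mathbf V\mathbf S\mathbf W\mathbf S\mathbf V^\dagger .$$
Here $\mathbf W\propto\boldsymbol\Lambda^{1/2}\mathbf U^\dagger\boldsymbol\Xi^{-1}\mathbf U\boldsymbol\Lambda^{1/2}$ is normalized by $\|\mathbf W\|=1$, and does not depend on $\mathbf S$ either.

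*Step 2: $\mathbf V$ is almost block diagonal.* Let $\mathbf P=\mathbf E_1+\dots+\mathbf E_j$ have rank $n$. Split $\mathbf L^\dagger\boldsymbol\Theta\mathbf L$ into $\mathbf L^\dagger\mathbf P\boldsymbol\Theta\mathbf L$ and a positive remainder.

Because $\mathbf L$ is lower triangular, the first term has rank $n$ and dominates $\theta^{-j}\lambda_{\min}(\mathbf B)\mathbf P$. The remainder has norm at most $\theta^{-j-1}\|\mathbf B\|$. This number therefore bounds the last $N-n$ eigenvalues of $\mathbf L^\dagger\boldsymbol\Theta\mathbf L$. For a unit vector $\mathbf x$ in the span of the last $N-n$ columns of $\mathbf V$, we get
$$\theta^{-j}\lambda_{\min}(\mathbf B)|\mathbf P\mathbf x|^2\le\theta^{-j-1}\|\mathbf B\| .$$
The projectors $\mathbf P$ and $\mathbf V\mathbf P\mathbf V^\dagger$ have equal rank, so $\|\mathbf P-\mathbf V\mathbf P\mathbf V^\dagger\|^2\le2\kappa_{\rm MP}/\theta$ whp.

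Put $\mathbf E_j'=\mathbf V\mathbf E_j\mathbf V^\dagger$, and choose $\theta$ such that $4JA\sqrt{2\kappa_{\rm MP}/\theta}\le\epsilon$. Then whp
$$\mathrm{tr}\Big|\sum_j\mathbf E'_j\mathbf Z\mathbf E'_j\Big|\le2\epsilon.\tag{IV.1}$$

*Step 3: testing the estimator.* With $\mathbf Z'=\mathbf V^\dagger\mathbf Z\mathbf V$,
$$\mathrm{tr}\,\mathbf Z\mathbf V\mathbf S\mathbf W\mathbf S\mathbf V^\dagger=\frac1N\sum_iZ'_{ii}W_{ii}+\frac1N\sum_{i\ne k}Z'_{ik}W_{ik}S_{ii}S_{kk}.\tag{IV.2}$$
The matrix $\mathbf V\,\mathrm{diag}(W_{ii})\mathbf V^\dagger$ commutes with every $\mathbf E_j'$. By (IV.1), the first sum is at most $2\epsilon$ in modulus. Averaged over the signs, the square of the second sum is at most $2\|\mathbf Z\|^2/N$. So (IV.2) is at most $3\epsilon$ in modulus whp, uniformly in the estimator.

Suppose that on this event $\kappa(\boldsymbol\Xi,\mathbf C)\le\kappa$. By (II.1), a multiple $\widehat{\mathbf W}$ of $\mathbf V\mathbf S\mathbf W\mathbf S\mathbf V^\dagger$ satisfies $\widehat{\mathbf W}\preceq\mathbf K\preceq\kappa\widehat{\mathbf W}$. In particular $\|\widehat{\mathbf W}\|\le4$ whp. Consequently
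$$\Delta\le\mathrm{tr}\,\mathbf Z_+\mathbf K-\kappa\,\mathrm{tr}\,\mathbf Z_-\mathbf K\le\kappa\,\mathrm{tr}\,\mathbf Z\widehat{\mathbf W}\le12\kappa\epsilon<\Delta .$$
This contradiction proves (ii).

For the matrices in (iii), $\mathbf W$ is diagonal and the second sum in (IV.2) vanishes. The bound on the first sum holds for all $\mathbf W$ at once, which proves (iii). ∎

**Corollary 7.** *In the setting of Theorem 6,*
$$\lim_{N\to\infty}\ \inf_{\boldsymbol\Xi}\ \sup_{\mathbf C\succ0}\ \mathbb E\,\big\|\mathbf C^{-1/2}\boldsymbol\Xi\mathbf C^{-1/2}-\mathbf I\big\|=\tanh\phi_*,$$
*where $\boldsymbol\Xi$ ranges over all symmetric estimators. The limit is attained by $\widehat{\boldsymbol\Xi}/\cosh\phi_*$.*

*Proof.* The upper bound follows from (i). The loss is uniformly integrable because $\widehat{\boldsymbol\Xi}\preceq d(1)\mathbf M$. Conversely, an error at most $x<\tanh\phi_*$ implies a distortion at most $(1+x)/(1-x)<\kappa_*$, so (ii) applies. ∎

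By (II.3), the Cholesky estimator $\boldsymbol\Xi_{\mathbf I}(\mathbf M)$ also satisfies (i). A preconditioner built from a Gaussian sketch thus becomes asymptotically minimax after a fixed diagonal rescaling of its triangular factor.

### B. Comparison with the Marčenko–Pastur bound

**Proposition 8.** *For every $q\in(0,1)$ we have $\kappa_*(q)<\kappa_{\rm MP}(q)$. Moreover,*
$$\lim_{q\to1}(1-q)\,\kappa_*(q)=4(1+\sqrt2)^{2\sqrt2}\approx48.4 .$$

*Proof.* Let $\tanh\phi_1=\sqrt q$, so that $\phi_1>\phi_0$ and $\kappa_{\rm MP}=e^{4\phi_1}$. On $[\phi_1,2\phi_1]$, the function
$$r_1=1-(\cosh\phi-\sqrt q\sinh\phi)^2$$
decreases from $q$ to $0$. It solves the equation in (I.2) with $\sqrt{1+r}$ replaced by the larger quantity $(1-r)^{-1/2}$, so it is a supersolution. Either $\phi_*\le\phi_1$, or $r(\phi_1)<r_1(\phi_1)$ and this strict inequality persists. In both cases $\phi_*<2\phi_1$.

Next, integrating (I.2) gives
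$$1-r(\phi)=\frac{1-q}q\,\sinh^2\phi\;\exp\Big(-2\int_{\phi_0}^\phi\frac{\rho(\psi)}{\sinh\psi}\,d\psi\Big).$$
As $q\to1$, this shows that $\phi_*\to\infty$ and that $\rho\to\sqrt2$ pointwise. By dominated convergence, the integral up to $\phi_*$ tends to $\sqrt2\log(1+\sqrt2)$. Take $\phi=\phi_*$ and use $\kappa_*\sim4\sinh^2\phi_*$. ∎

For orientation, a numerical integration of (I.2) gives $\kappa_*\approx25$ at $q=1/2$, against $\kappa_{\rm MP}\approx34$. At $q=0.9$ the two values are about $315$ and $1442$.

By Propositions 3(a) and 8, each $\kappa>1$ equals $\kappa_*(q_\kappa)$ for a unique $q_\kappa$. Theorem 6 then says that $T=N/q_\kappa$ is the sharp threshold for guaranteeing distortion $\kappa$.

### C. Elliptical and non-Gaussian samples

**Theorem 9.** *Let $N/T\to q\in(0,1)$.*

*(a) Multiply the Gaussian samples by unobserved nonzero scalars $\sigma_1,\dots,\sigma_T$, jointly independent of the samples and of $\mathbf C$. Let $\mathbf M'$ be Tyler's estimator for these data. For every $\eta>0$, we have $\kappa(\widehat{\boldsymbol\Xi}(\mathbf M'),\mathbf C)\le\kappa_*(q)+\eta$ whp, uniformly in $\mathbf C$. Theorem 6(ii) remains true.*

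*(b) Theorem 6(i) remains true if the entries of $\mathbf X$ are i.i.d. with a fixed bounded law of mean zero and variance one.*

*Proof.* (a) Tyler's estimator is defined up to scale. It is affine equivariant and unaffected by the $\sigma_t$. By (A1) and (A7), $\kappa(\mathbf M',\mathbf M)\to1$ in probability, uniformly in $\mathbf C$. The map $\overline{\boldsymbol\Xi}$ is monotone and homogeneous, so (II.6) gives $\kappa(\widehat{\boldsymbol\Xi}(\mathbf M'),\widehat{\boldsymbol\Xi}(\mathbf M))\to1$. This proves the upper bound. The lower bound holds because the elliptical data can be simulated from the Gaussian data.

Part (b) is proved in Appendix B-5. ∎

## V. Conclusion and Open Problems

For Gaussian and elliptical samples with $q<1$, we have found the smallest distortion that can be guaranteed for an arbitrary covariance matrix, together with an RIE that attains it. Formula (II.5) evaluates the Stieltjes transform of $\mathbf M$ only on the negative axis, so no density has to be estimated.

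Our optimality is a worst-case statement. On a particular spectrum another RIE may do better, and the best value for each given spectrum remains to be found. Factor models with a number of factors proportional to $N$ are a natural next case, lying between [7] and Theorem 6.

Proposition 2 applies to the general multiplicative noise of [1], provided it is bounded and invertible. The representation (III.1), however, is special to the Wishart case. It would be interesting to express the minimax distortion through the $\mathcal S$-transform of the noise.

## Appendix A. Reminder on Results from Random Matrix Theory

**(A1) Extreme eigenvalues [4].** If $\mathbf X$ has i.i.d. centered entries with variance one and finite fourth moment, the extreme eigenvalues of $\mathbf B$ converge to $(1\pm\sqrt q)^2$.

**(A2) Strong convergence [15]–[17].** Take finitely many independent real $n\times n$ matrices with i.i.d. $\mathcal N(0,1/n)$ entries. Consider a polynomial in them and their transposes, with fixed matrix coefficients. Its norm and normalized trace converge almost surely to those of the same polynomial in a free circular family.

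Each circular element can be written $l+l'^*$, where all the $l$ and $l'$ are isometries with mutually orthogonal ranges. The trace $\tau$ is faithful on the $C^*$-algebra generated by the circular family.

**(A3) Dyson equation [15], [17].** Let $x$ be a self-adjoint matrix whose entries are linear in a circular family and its adjoints. If $\mathrm{Im}\,Q\succ0$, then $G=(\mathrm{id}\otimes\tau)(Q-x)^{-1}$ satisfies
$$\big(Q-(\mathrm{id}\otimes\tau)(xGx)\big)G=1 .$$
By continuity this also holds for self-adjoint $Q$ such that $Q-x$ is invertible.

**(A4) Asymptotic freeness [18].** Let $\mathbf A$ be a traceless symmetric $n\times n$ matrix of bounded norm. Let $\mathbf O$ be Haar and let $\mathbf E$ be a projector of rank $(\beta+o(1))n$. Then $n^{-1}\mathrm{Tr}(\mathbf E\mathbf O\mathbf A\mathbf O^\dagger\mathbf E)^2-\beta^2n^{-1}\mathrm{Tr}\mathbf A^2\to0$ in probability.

**(A5) Escape through a mesh [19].** Let $\Gamma$ be a closed subset of the unit sphere, with Gaussian width $\omega=\mathbb E\max_{\mathbf z\in\Gamma}\mathbf g^\dagger\mathbf z$. A standard Gaussian matrix $\mathbf G$ with $n$ rows satisfies $\mathbb E\min_\Gamma|\mathbf G\mathbf z|\ge\sqrt n-1-\omega$. By Gaussian concentration, a uniform subspace of codimension $n$ meets $\Gamma$ with probability at most $\exp\big(-\frac12(\sqrt n-1-\omega)_+^2\big)$.

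**(A6) Universality of the spectrum [20].** Let $\mathbf H=\mathbf H_0+\sum_i\mathbf H_i$ be symmetric of size $n$. Here $\mathbf H_0$ is deterministic, and the $\mathbf H_i$ are independent and centered, with $\|\mathbf H_i\|\le R$. Put
$$\sigma^2=\Big\|\sum_i\mathbb E\mathbf H_i^2\Big\|,\qquad\sigma_*^2=\sup_{|\mathbf v|=|\mathbf v'|=1}\sum_i\mathbb E|\langle\mathbf v,\mathbf H_i\mathbf v'\rangle|^2 .$$
Let $\mathbf G$ be Gaussian with the same mean and covariance as $\mathbf H$. With probability at least $1-ne^{-x}$, the Hausdorff distance between their spectra is at most a universal constant times $\sigma_*x^{1/2}+R^{1/3}\sigma^{2/3}x^{2/3}+Rx$.

**(A7) Tyler's estimator [21].** This is the positive definite solution, unique up to scale, of
$$\mathbf M'=\frac NT\sum_t\frac{\mathbf x_t\mathbf x_t^\dagger}{\mathbf x_t^\dagger\mathbf M'^{-1}\mathbf x_t}.$$
For standard Gaussian samples and the normalization $\mathrm{tr}\,\mathbf M'=1$, one has $\|\mathbf M'-\mathbf B\|\to0$ almost surely.

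## Appendix B. Derivation of the Estimates

### 1. The overlaps: proof of Lemma 1

Put $\pi_i(s)=\lambda_i/(\lambda_i+\gamma(s))$. This function increases from $0$ to $1$, and we extend it by these values outside $(0,1)$.

In the eigenbasis of $\mathbf M$,
$$\mathbf u_i^\dagger\mathbf P_k\mathbf u_i=\max_{\mathbf z\in E_k,\,|\mathbf z|=1}\frac{\lambda_iz_i^2}{\sum_j\lambda_jz_j^2}.$$
This is at least $\pi_i(s)$ exactly when $E_k$ meets the set
$$\Gamma=\Big\{|\mathbf z|=1:\ \sum_{j\ne i}(\lambda_j+\gamma(s))z_j^2\le\gamma(s)\Big\}.$$
By Cauchy–Schwarz and (II.4), the Gaussian width of $\Gamma$ is at most
$$1+\Big(\sum_j\frac{\gamma(s)}{\lambda_j+\gamma(s)}\Big)^{1/2}=1+\sqrt{N(1-s)} .$$

Take $h=\lceil N^{3/4}\rceil$ and $s=(k+h)/N$. If $s<1$, then $\sqrt{N-k}-\sqrt{N-k-h}\ge N^{1/4}/2$. So (A5) gives
$$p_{ik}\le\pi_i\big((k+h)/N\big)+O(N^{-1}).$$
For $s\ge1$ this bound is trivial.

The matrix $\mathbf I-\mathbf P_k$ projects onto $\mathbf M^{-1/2}E_k^\perp$. Replacing $\mathbf M$ by $\mathbf M^{-1}$ replaces $\pi_i(s)$ by $1-\pi_i(1-s)$. The same argument therefore gives
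$$p_{ik}\ge\pi_i\big((k-h)/N\big)-O(N^{-1}).$$
By monotonicity, $\sum_k\big[\pi_i((k+h)/N)-\pi_i((k-h)/N)\big]\le2h$. The integral in the lemma is thus at most $2h/N+O(N^{-1})$. ∎

### 2. The control problem: proof of Proposition 3

(a) The difference $\cosh\phi-\rho$ vanishes at $\phi_0$, and its derivative at any zero is $\sinh\phi>0$. It is therefore positive for $\phi>\phi_0$, and $r$ decreases strictly. It follows that
$$r'\le-2(1-q)\frac{\cosh\phi-\sqrt{1+q}}{\sinh\phi}.$$
Hence $r$ reaches zero at a finite point, with nonzero slope. Continuity in $q$ follows from continuous dependence on initial data. Strict monotonicity holds because distinct solutions do not cross.

(b) For an admissible pair, put $\phi=\frac12\log(b/a)$. This is positive and increasing in $t$. Suppose that $\phi(1)<\phi_*$.

Extend $r$ by the constant $q$ on $(0,\phi_0]$. Then $u=r/(1-r)$ is a $C^1$ nonincreasing function of $\phi$. Consider the potential
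$$V(t)=\frac{H(t)}{f(t)}\,u(\phi(t)).$$
It satisfies $V(0)\le\nu q/(1-q)=1$ and $V(1)>0$. We reach a contradiction by showing that $\dot V\le-1$.

Let $x=|\dot a|/a$ and $y=\dot b/b$. Then
$$\dot\phi=\frac{x+y}2,\qquad\frac{\dot f}f=\frac{xe^\phi+ye^{-\phi}}{2\sinh\phi},\qquad\frac Hf\ge\frac{e^\phi/x+e^{-\phi}/y}{2\sinh\phi},$$
where the inequality is (III.3). Define $X_\pm\ge0$ by $X_\pm^2=ue^{\pm2\phi}-u'e^{\pm\phi}\sinh\phi$. Using $\dot H=2f$ and Cauchy–Schwarz,
$$2u-\dot V=\frac Hf\cdot\frac{xe^{-\phi}X_+^2+ye^{\phi}X_-^2}{2\sinh\phi}\ \ge\ \Big(\frac{X_++X_-}{2\sinh\phi}\Big)^2.\tag{B.1}$$

For $\phi\ge\phi_0$, equation (I.2) gives
$$(1-r)X_\pm^2=re^{\pm2\phi}+2(\cosh\phi-\rho)e^{\pm\phi}=(\rho e^{\pm\phi}-1)^2 .$$
Hence $X_++X_-\ge2\rho\sinh\phi/\sqrt{1-r}$. The right side of (B.1) is then at least $(1+r)/(1-r)=1+2u$.

For $\phi\le\phi_0$, the right side equals $u\coth^2\phi\ge u(1+q)/q=1+2u$. In both cases $\dot V\le-1$.

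(c) Write $\Pi=(e^\phi-\rho)(\rho-e^{-\phi})=2\rho\cosh\phi-1-\rho^2$. This is positive because $1\le\rho\le\cosh\phi$. Thus $dt/d\phi=H\Pi/(f\rho\sinh\phi)>0$.

From (I.2),
$$\frac{d\log a}{d\phi}=-\frac{e^\phi-\rho}{\sinh\phi},\qquad\frac{d\log b}{d\phi}=\frac{\rho-e^{-\phi}}{\sinh\phi},\qquad\frac{d\log f}{d\phi}=\frac{2\cosh\phi-\rho}{\sinh\phi}.$$
These give
$$\frac1{\dot b}=\vartheta H,\qquad\frac1{|\dot a|}=(1-\vartheta)H,\qquad\vartheta=\frac{1-\rho e^{-\phi}}{2\rho\sinh\phi}.$$
Since $\dot H=2f$, condition (III.3) holds with equality.

To find the total time, compute
$$\frac{(1-r)f\sinh\phi}H\,\frac d{d\phi}\Big(t+\frac{Hu}f\Big)=\frac{(1+r)\Pi}\rho-r(2\cosh\phi-\rho)-2(\cosh\phi-\rho)=0 .$$
So $t+Hu/f$ keeps its initial value $1$, and $t(\phi_*)=1$.

Finally, $\mathcal W[b](0)=\nu\sqrt{1-q}/\sqrt{1+q}$, and
$$\frac{d\mathcal W[b]}{d\phi}=H\frac{d\vartheta}{d\phi}+\frac1{2\rho\sinh\phi}\frac{dH}{d\phi},\qquad\frac{d\vartheta}{d\phi}=-\frac{r(\cosh\phi-\rho)}{\rho^3\sinh^2\phi}.$$
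This is the third equation of (III.5), whose right side is positive. ∎

### 3. The staircase model: proof of Proposition 4

Fix a large integer $m$, and put $n=\lceil N/m\rceil$ and $\ell=\lfloor m\nu\rfloor+1$. Group the rows of $\mathbf Y$ from the bottom up into $m$ blocks of $n$ rows. The last block lacks fewer than $m$ rows.

Lengthen each row of block $j$ to $(\ell+2j)n$ entries, using new independent Gaussians. Call the result $\widetilde{\mathbf Y}$, and set $\widetilde{\mathbf K}=N^{-1}\widetilde{\mathbf Y}\widetilde{\mathbf Y}^\dagger$.

The entries added in block $j$ lie in an $n\times4n$ rectangle, and form a matrix of norm at most $(3+o(1))\sqrt n$ whp. Rectangles whose indices $j$ have the same parity use disjoint rows and columns. Hence $\|\widetilde{\mathbf Y}-\mathbf Y\|\le7\sqrt n$ whp, and
$$\|\mathbf K-q\widetilde{\mathbf K}\|=O(m^{-1/2})\quad\text{whp},\tag{B.2}$$
with a constant depending only on $q$.

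Let $y$ be the $m\times(\ell+2m)$ matrix with free circular entries $y_{jp}$ for $p\le\ell+2j$, and zeros elsewhere. Put $k=yy^*/m$, and let $e_j$ be the diagonal matrix units. We identify a vector $v\in\mathbb R^m$ with $\sum_jv_je_j$.

By (A2), mixed moments of $\widetilde{\mathbf K}$ and the block projectors converge to those of $k$ and the $e_j$. Moreover, an inequality $k\le v$ or $k\ge v$ passes to $\widetilde{\mathbf K}$ with an $o(1)$ error. The missing rows affect neither statement.

For a positive, strictly monotone sequence $\alpha_0,\dots,\alpha_m$, the discrete form of (III.2) is
$$\mathcal W^m_j[\alpha]=\frac1m\Big[\frac1{\alpha_j-\alpha_{j-1}}+\frac\ell{\alpha_0}+2\sum_{i=0}^{j-1}\frac1{\alpha_i}\Big],\qquad1\le j\le m .$$

**Lemma 10.**

*(a) If $\alpha$ increases, then $k\le\alpha_m\mathcal W^m[\alpha]$. If $\alpha$ decreases, then $k\ge\alpha_m\mathcal W^m[\alpha]$.*

*(b) Let $v\in\mathbb R^m$. If $v-k$ is invertible and positive (resp. negative), then $v=\mathcal W^m[\alpha]$ for a positive increasing (resp. decreasing) sequence with $\alpha_m=1$.*

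*Proof.* Column $p$ of $y$ occupies the rows $j>i(p)$, for some $i(p)\in\{0,\dots,m-1\}$. Counting columns gives
$$\sum_{p\le\ell+2j}\frac1{\alpha_{i(p)}}=\frac\ell{\alpha_0}+2\sum_{i<j}\frac1{\alpha_i}.$$

(a) By homogeneity we may take $\alpha_m=1$. Put $g_j=|\alpha_j-\alpha_{j-1}|$ and $s_p=\sum_{j>i(p)}g_j=|1-\alpha_{i(p)}|$.

Write $y_{jp}=l_{jp}+l_{jp}'^*$. For a vector $\zeta=(\zeta_j)$ we have $(y^*\zeta)_p=A_p+B_p$, where
$$A_p=\sum_{j>i(p)}l_{jp}^*\zeta_j,\qquad B_p=\sum_{j>i(p)}l'_{jp}\zeta_j .$$
Orthogonality of the ranges and Cauchy–Schwarz give
$$|B_p|^2=\sum_{j>i(p)}|\zeta_j|^2,\qquad\sum_p\frac{|A_p|^2}{s_p}\le\sum_{j,p}\frac{|l_{jp}^*\zeta_j|^2}{g_j}\le\sum_j\frac{|\zeta_j|^2}{g_j}.$$
If $\alpha$ increases, sum over $p$ the inequality
$$|A_p+B_p|^2\le\frac{|B_p|^2}{1-s_p}+\frac{|A_p|^2}{s_p}.$$
If $\alpha$ decreases, sum instead
$$|A_p+B_p|^2\ge\frac{|B_p|^2}{1+s_p}-\frac{|A_p|^2}{s_p}.$$

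(b) Apply (A3) with
$$x=\begin{pmatrix}0&y\\y^*&0\end{pmatrix},\qquad Q=\begin{pmatrix}mv&0\\0&1\end{pmatrix}.$$
The operator $Q-x$ is invertible because its Schur complement $m(v-k)$ is. Symmetry under sign changes of rows and columns shows that $G=\mathrm{diag}(g_j,h_p)$.

Put $\alpha_i=1-\sum_{j>i}g_j$. The Dyson equation reads
$$h_p=\frac1{\alpha_{i(p)}},\qquad mv_j=\frac1{g_j}+\sum_{p\le\ell+2j}h_p,$$
which is $v=\mathcal W^m[\alpha]$. The $g_j$ have the sign of $v-k$. In the negative case $\alpha_i\ge1$. In the positive case $Q-x$ is positive, so $h_p>0$ and again $\alpha_i>0$. ∎

Apply part (a) to the sequences $a(j/m)$ and $b(j/m)$ from Proposition 3(c). For both, $\mathcal W^m_j=w(j/m)+O(1/m)$. With (B.2) and (III.6), we obtain whp
$$e^{-\phi_*}\mathbf D^{-1}-O(m^{-1/2})\mathbf I\preceq\mathbf K\preceq e^{\phi_*}\mathbf D^{-1}+O(m^{-1/2})\mathbf I .$$
Since $\mathbf D$ is bounded and $m$ is arbitrary, Proposition 4 follows. ∎

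### 4. The certificate: proof of Proposition 5

Fix $\kappa'\in(\kappa,\kappa_*)$.

*Step 1: for large $m$, no $v\in\mathbb R^m$ makes both $k-v$ and $\kappa'v-k$ positive and invertible.*

Suppose that such a $v$ exists. Lemma 10(b), followed by a rescaling, gives a decreasing sequence $a$ and an increasing sequence $b$ with
$$\mathcal W^m[a]=\mathcal W^m[b]=v,\qquad a_m=1,\qquad b_m=\kappa'.$$
With $f_i=1/a_i-1/b_i$, subtraction yields
$$\frac1{a_{j-1}-a_j}+\frac1{b_j-b_{j-1}}=H_j:=\ell f_0+2\sum_{i<j}f_i .$$
The case $j=1$ shows that $f_0>0$. Thus $f_i$ and $H_j$ are positive and increasing, and $f_i\le1$.

Let $j_0=\lfloor\sqrt m\rfloor$. Since $b_j-b_{j-1}\ge1/H_j$, we have $j_0/H_{j_0}\le\kappa'$.

Interpolate $a$ and $b$ linearly, and keep the notation $f=1/a-1/b$. For $j>j_0$ and $x\in(j-1,j)$,
$$H_j\le H_{j_0}+2+2\int_{j_0}^xf\le\Big(1+\frac{2\kappa'}{j_0}\Big)(\ell+2j_0)f(j_0)+2\int_{j_0}^xf .$$
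Now rescale $[j_0,m]$ to $[0,1]$. The pair becomes admissible for the parameter
$$\nu_m=\Big(1+\frac{2\kappa'}{j_0}\Big)\frac{\ell+2j_0}{m-j_0},$$
which tends to $\nu$. Proposition 3(b) gives $\kappa'\ge\kappa_*(1/(1+\nu_m))$. By continuity of $\kappa_*$, this is false for large $m$.

*Step 2: duality.* Work in the $C^*$-algebra generated by $k$ and the $e_j$, with its normalized trace $\tau$. By Step 1, the affine space $\{(k-v,\,v-k/\kappa'):v\in\mathbb R^m\}$ misses the open cone of pairs of positive invertible elements.

The Hahn–Banach theorem provides positive functionals $\psi_\pm$, not both zero, such that
$$\psi_-(k-v)+\psi_+(v-k/\kappa')\le0\quad\text{for all }v.$$
Hence $\psi_+(e_j)=\psi_-(e_j)$ for all $j$. Both functionals can then be normalized to be states, and $\psi_+(k)\ge\kappa'\psi_-(k)$.

Since $\tau$ is faithful, the states $\tau(z\,\cdot)$, with $z$ a sum of Hermitian squares of polynomials, are weak-* dense in the state space. For any $\epsilon>0$ we thus find such elements $z_\pm$ with
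$$\tau(z_\pm)=1,\qquad\tau(z_+k)\ge\kappa'\tau(z_-k)-\epsilon,\qquad\sum_j\big|\tau((z_+-z_-)e_j)\big|\le\epsilon/3 .$$

*Step 3: return to matrices.* Evaluate $z_\pm$ at $\widetilde{\mathbf K}$ and the block projectors, and let $\mathbf Z_\pm$ be the real parts. They are positive semidefinite, and whp their norms are at most some constant $A$.

By (B.2) and $\mathrm{tr}\,\mathbf Z_\pm\to1$, whp
$$\mathrm{tr}\,\mathbf Z_+\mathbf K-\kappa\,\mathrm{tr}\,\mathbf Z_-\mathbf K\ge(\kappa'-\kappa)(1-\sqrt q)^2-2\epsilon-O(m^{-1/2}).$$
The last constant depends only on $q$. Set $\Delta=(\kappa'-\kappa)(1-\sqrt q)^2/2$. The right side exceeds $\Delta$ once $m$ is large and $\epsilon$ is small, and it is enough to treat small $\epsilon$.

The law of $\mathbf Z=\mathbf Z_+-\mathbf Z_-$ is invariant under rotations inside each of the $m$ blocks. Split each block into $m'$ nearly equal intervals, and let $\mathbf E_1,\dots,\mathbf E_J$ be the resulting $J=mm'$ projectors.

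Decompose each of the $m$ diagonal blocks of $\mathbf Z$ into a scalar part and a traceless part. The scalar parts contribute at most $\epsilon/3+o(1)$ to $\mathrm{tr}|\sum_j\mathbf E_j\mathbf Z\mathbf E_j|$. By (A4) and Cauchy–Schwarz, the traceless parts contribute at most $A/\sqrt{m'}+o(1)$. Taking $m'\ge(3A/\epsilon)^2$ completes the proof. ∎

### 5. Bounded entries: proof of Theorem 9(b)

We check the hypothesis of Proposition 2. Approximate $d$ uniformly by an increasing step function. By the Cholesky form of (II.2), this changes $\boldsymbol\Xi_{\mathbf O}(\mathbf B)$ by a factor arbitrarily close to one.

For such a step function there are fixed constants $c_0,\dots,c_J>0$ and indices $k_j$ such that
$$\mathbf x^\dagger\boldsymbol\Xi_{\mathbf O}(\mathbf B)\mathbf x=\min_{\mathbf z_j\in E_{k_j}}|\mathcal X(\mathbf x,\mathbf z_1,\dots,\mathbf z_J)|^2,$$
where $\mathcal X$ is the linear map
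$$\mathcal X(\mathbf x,\mathbf z)=T^{-1/2}\big(\sqrt{c_0}\,\mathbf X^\dagger\mathbf x,\ \sqrt{c_1}\,\mathbf X^\dagger(\mathbf x-\mathbf z_1),\dots,\sqrt{c_J}\,\mathbf X^\dagger(\mathbf x-\mathbf z_J)\big).$$
Let $\mathbf Q$ project onto the variable $\mathbf x$, and set
$$\mathbf H(\lambda)=\begin{pmatrix}\lambda\mathbf Q&\mathcal X^\dagger\\\mathcal X&\mathbf I\end{pmatrix}.$$
Two Schur complements show that $(\lambda-\boldsymbol\Xi_{\mathbf O}(\mathbf B))^{-1}$ is a corner of $\mathbf H(\lambda)^{-1}$. Conversely, when $\mathbf B$ and $\mathbf B^{-1}$ are bounded, a bound on this corner gives a bound on $\mathbf H(\lambda)^{-1}$.

Let $\mathcal I$ be the set of $\lambda\in[0,4d(1)]$ at distance at least $\eta$ from $[e^{-\phi_*},e^{\phi_*}]$. Choose the step function fine enough. For Gaussian entries, Proposition 4 then gives $\|\mathbf H(\lambda)^{-1}\|\le A$ whp, for a constant $A$ and all $\lambda\in\mathcal I$.

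The matrix $\mathbf H(\lambda)$ is affine in the entries of $\mathbf X$. For bounded entries, its parameters in (A6) are $\sigma=O(1)$ and $\sigma_*,R=O(N^{-1/2})$, uniformly in $\mathbf O$. Taking $x=2\log N$ in (A6), we obtain $\|\mathbf H(\lambda)^{-1}\|\le2A$ whp for each fixed $\lambda\in\mathcal I$.

Apply this to a finite net of $\mathcal I$ with mesh smaller than $1/(2A)$. It follows that whp $\boldsymbol\Xi_{\mathbf O}(\mathbf B)$ has no eigenvalue in $\mathcal I$. By (A1) it has none outside $[0,4d(1)]$ either, and Proposition 2 applies. ∎

## Appendix C. Abbreviations and Symbols

| Symbol | Definition |
|---|---|
| RIE | Rotational invariant estimator |
| whp | With probability tending to one |
| $\kappa(\boldsymbol\Xi,\mathbf C)$ | Distortion, Eq. (I.1) |
| $r,\ \phi_*,\ \kappa_*$ | Eqs. (I.2) and (I.3) |
| $\widehat{\boldsymbol\Xi}$ | Minimax RIE, Eqs. (II.5) and (III.6) |
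| $\mathbf K$ | Reversed Cholesky product, Eq. (III.1) |
| $\mathcal W$ | Barrier profile, Eq. (III.2) |
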